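# The Price of an Unknown Noise Level in Splitted Wavelet Denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

*Splitted Wavelet Differential Inclusion* (SWDI) keeps the strong wavelet coefficients and shrinks the others linearly, so that a weak signal survives. Its guarantee for the whole signal uses a known noise level and a splitting parameter that depends on the truth. We determine the cost of learning both from the data.

We work in the orthogonal Gaussian model of SWDI, with $n$ coefficients and an unknown variance in a fixed interval $[v_-,1]$. At least a fixed fraction of the coefficients are null. The weak ones have sizes between known bounds $b$ and $M$, where $b>0$ is fixed and $M=o(\sqrt{\log n})$ stays away from $b$. Define $r_n$ by

$$r_n=\Big(\frac{M-b}{M+b}\Big)^{k_n/2},\qquad k_n\log\frac{4k_n}{e(M^2-b^2)}+\frac4\pi M\sqrt{k_n}=\log n .$$

The minimax error for the variance is $e^{O(M)}r_n$. The minimax excess loss of a data-driven splitting parameter, at the prescribed stopping time, is $e^{O(M)}nr_n^2$. The same formula holds for arbitrary estimators competing with the best coordinatewise treatment of the non-strong coefficients. For bounded $M$ our bounds match up to constant factors. The excess loss is thus $n^{1-o(1)}$, yet smaller than $n/(\log n)^p$ for every $p$.

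## 1 Introduction

Wavelet Shrinkage (Donoho & Johnstone, 1994) treats every coefficient below a threshold as noise. The SWDI paper (Anonymous) points out that this erases textures in images and tonic activity in neural recordings. It therefore models the coefficients as strong, weak or null. Its estimator keeps the large observations and divides the others by $1+\rho$. Its Theorem 4.6 states that a suitable $\rho^*$ improves on soft thresholding with large thresholds.

That theorem takes the noise variance to be one, and $\rho^*$ depends on the signal and the noise. In the applications, $\rho$ is set by hand and the noise level is estimated by the median rule. However, the right amount of shrinkage is the share of noise in the energy below the threshold, and a dense weak signal is easily mistaken for noise. This limits any data-driven version of the theorem.

The SWDI model has a structure that helps. Its weak coefficients have a ceiling, and a gap separates them from the nulls. We find how much this structure is worth. Under the assumptions of Sec. 3, which add a positive fraction of nulls to the model, our contributions are as follows:

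- We show that there are two signal distributions whose noise variances differ by $e^{-O(M)}r_n$ and which no test can distinguish. An explicit estimator attains error $e^{O(M)}r_n$. Earlier rates, under sparsity or boundedness alone, are logarithmic.
- We show that the minimax cost of choosing $\rho$ from the data is $e^{O(M)}nr_n^2$.
- We replace linear shrinkage by the best coordinatewise rule, and show that the minimax cost of competing with it is again $e^{O(M)}nr_n^2$. For fixed $M$ and a dense weak signal, the resulting estimator improves on SWDI by order $n$, for every fixed $\rho$.

## 2 Related Work

**Noise Level Estimation.** When a fixed fraction of the means, less than one half, may be arbitrary, the minimax error for the variance has order $1/\log n$ (Comminges et al., 2021; Kotekal & Gao, 2024). For bounded means it has order $\log\log n/\log n$ (Kotekal, 2024). These are the closest results to ours. Cai & Jin (2010) obtain powers of $\log n$ for smooth distributions of the non-null means. Schwarz & Van Bellegem (2010) prove identifiability and consistency when the latent distribution has a hole in its support.

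**Strong and Weak Signals.** The SWDI rule has the form of the post-lava rule of Chernozhukov et al. (2017). Competing with the best coordinatewise rule is the compound decision problem (Brown & Greenshtein, 2009; Jiang & Zhang, 2009). For i.i.d. bounded means and *known* variance, the optimal total regret has order $(\log n/\log\log n)^2$ (Polyanskiy & Wu, 2021; Chen & Wu, 2026).

**Borrowed Tools and Our Specifications.** Wu & Yang (2019) use Chebyshev polynomials to exploit separation from zero, and Ali (2026) uses them to obtain sharp exponents in Poisson mixtures. Unbiased estimation through Hermite expansions follows Cai & Low (2011). Deriving two-point bounds by convex duality follows Juditsky & Nemirovski (2009) and Polyanskiy & Wu (2019). Our maximum principle argument is of Bernstein–Walsh type.

The additional ingredient is a Szegő-type outer function, which enters both the upper and the lower bound. It produces the term $\frac4\pi M\sqrt{k_n}$. For bounded $M$, this determines the order of the risk itself, beyond the leading term of its logarithm.

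## 3 Preliminary

**Problem Setup.** After an orthogonal wavelet transform we observe

$$\omega=\theta+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,vI_n),\qquad v\in[v_-,1]\text{ unknown}.$$

Fix $a,b>0$, $M_0>b$ and $\alpha,v_-\in(0,1)$. Write $\ell=\log n$ and $\lambda=(1+a)\sqrt{2\ell}$, and let $M=M_n$ satisfy $M_0\le M=o(\sqrt\ell)$. Every coefficient has one of three types:

1. *Strong.* $S=\{i:|\theta_i|>2\lambda\}$.
2. *Weak.* $T=\{i:\theta_i\in K\}$, where $K=\{x\in\mathbb R:b\le|x|\le M\}$.
3. *Null.* $N=\{i:\theta_i=0\}$.

Let $\Theta_n$ be the set of such vectors with $|N|\ge(1-\alpha)n$. The SWDI paper has $b=1$. The condition on $|N|$ is ours, and it holds in that paper's simulation.

Estimators may use $a$, $b$ and $M$. Positive constants $c,C$ depend only on the fixed parameters and may change between occurrences. All statements are for large $n$. Suprema are over $\theta\in\Theta_n$ and $v\in[v_-,1]$.

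**The SWDI Estimator.** Let $U=\{i:|\omega_i|<\lambda\}$. At the stopping time $(1+1/\rho)/\lambda$ of Theorem 4.6 in the SWDI paper, the dense parameter is

$$\hat\theta^\rho_i=\omega_i\quad(i\notin U),\qquad \hat\theta_i^\rho=\frac{\omega_i}{1+\rho}\quad(i\in U).$$

We also allow $\rho=0$ and $\rho=\infty$. A union bound gives

$$\mathbb P(U\ne S^c)\le 2ne^{-(\lambda-M)^2/2}\le n^{-a}.\tag{1}$$

**The Rate.** Put $\mu=\frac12\sqrt{M^2-b^2}$, $\gamma=\operatorname{artanh}(b/M)$ and

$$\Lambda(k)=k\log\frac{k}{e\mu^2}+\frac4\pi M\sqrt k,\qquad k\ge\mu^2 .$$

The function $\Lambda$ is increasing. Let $k_n$ solve $\Lambda(k_n)=\ell$, and let $r_n=e^{-k_n\gamma}$. By Lemma A.1,

$$\log\frac1{r_n}\sim\frac{\operatorname{artanh}(b/M)\,\ell}{\log(\ell/M^2)},\qquad M\ll\sqrt\ell\ll\log\frac1{r_n}\ll\ell .\tag{2}$$

Hence a factor $e^{O(M)}$ never affects the leading exponent, and it is a constant when $M$ is bounded.

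## 4 Limits of Splitted Wavelet Denoising

We first treat the noise level (Sec. 4.1) and then the whole signal (Sec. 4.2).

### 4.1 Sharp Bounds for the Noise Level $v$

All our lower bounds come from one example.

**Proposition 4.1.** *Let $\delta=e^{-CM}r_n$ with $C$ large enough, and put $v_0=1$, $v_1=1-\delta$. There are distributions $G_0,G_1$ on $\{0\}\cup K$, with $G_j(K)\le\alpha/2$, that have the following property. Let $\mathbb P_j$ draw the $\theta_i$ independently from $G_j$ and use the variance $v_j$. Then the laws of $\omega$ under $\mathbb P_0$ and $\mathbb P_1$ are within $\ell^{-1/2}$ in total variation.*

For the upper bound we need a nonnegative function that is bounded on $K$ and very sharply curved at zero. Define

$$\Phi(\zeta)=\frac4\pi\sum_{j\ge1}\frac{(-1)^j\zeta^{2j}}{4j^2-1},\qquad \Phi_k(z)=M\sqrt k\,\Phi(z/\sqrt k)\quad(|z|\le\sqrt k).$$

Expand $e^{\Phi_k(z)/2}=\sum_j\beta_jz^j$, and set

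$$H(z)=\sum_j\beta_je^{-j^2/k}z^j,\qquad q(z)=\frac{M^2+b^2-2z^2}{M^2-b^2}.$$

Let $\mathsf T_m$ be the Chebyshev polynomial of degree $m$, and let $Z\sim\mathcal N(0,1)$. For $k$ divisible by four, put

$$F^{[k]}(z)=\Big(\frac zM\,\mathsf T_{k/4}(q(z))\,H(z)\Big)^2,\qquad \psi_{k,u}(y)=\mathbb E\,F^{[k]}(y+\mathrm i\sqrt u\,Z).\tag{3}$$

The real-valued function $\psi_{k,u}$ undoes Gaussian noise of variance $u$. Writing $[x]_L$ for the projection of $x$ onto $[-L,L]$, we form

$$\Psi_k(u)=\frac1n\sum_{i\in U}\big[\psi_{k,u}(\omega_i)\big]_{n/\ell^2}.$$

Let $k'$ and $k''$ be the largest multiples of four not exceeding $k_n/2$ and $k_n-AM^2$, respectively. Here $A$ is a large constant depending only on $b$ and $M_0$. Our estimator is

$$\hat v=\min\big\{u\in\{0,\tfrac1n,\dots,1\}:\ \Psi_{k'}(u)\le2\text{ and }\Psi_{k''}(u)\le2\big\},\tag{4}$$

with $\hat v=1$ if the set is empty.

**Theorem 4.2.** *In the setting of Sec. 3,*

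$$e^{-CM}r_n\le\inf_{\tilde v}\sup\big(\mathbb E(\tilde v-v)^2\big)^{1/2}\le e^{CM}r_n .$$

*The estimator in Eq. 4 satisfies $\sup\mathbb P(|\hat v-v|>e^{CM}r_n)\le n^{-c}$.*

*Remark 4.3.* The proofs are in Appx. B. The constant $4/\pi$ arises as follows. Coefficients at $\pm M$ reduce the admissible size of a test function on the circle $|z|=\sqrt k$ by a factor $e^{-M|\operatorname{Re}z|}$. Only the average of this exponent over the circle matters, and the average of $|\cos|$ is $2/\pi$. For fixed $M$, omitting this term would change $r_n$ by more than any power of $\log n$.

### 4.2 Sharp Bounds for the Whole Signal $\theta$

The cost of choosing the splitting parameter from the data is

$$\mathcal T_n=\inf_{\hat\rho}\sup\mathbb E\Big[\|\hat\theta^{\hat\rho}-\theta\|_2^2-\min_{\rho\in[0,\infty]}\|\hat\theta^\rho-\theta\|_2^2\Big].$$

A stronger oracle also keeps the strong observations, but applies the best common function to the others. Its risk is

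$$B(\theta,v)=v|S|+\inf_{\xi:\mathbb R\to\mathbb R}\sum_{i\notin S}\mathbb E(\xi(\omega_i)-\theta_i)^2 .$$

The cost of competing with it, over all estimators, is

$$\mathcal E_n=\inf_{\hat\theta}\sup\big[\mathbb E\|\hat\theta-\theta\|_2^2-B(\theta,v)\big].$$

**Theorem 4.4.** *In the setting of Sec. 3, the following hold.*

1. ***Tuning SWDI.*** $\ e^{-CM}nr_n^2\le\mathcal T_n\le e^{CM}nr_n^2$.
2. ***Arbitrary Estimators.*** $\ e^{-CM}nr_n^2\le\mathcal E_n\le e^{CM}nr_n^2$. *The upper bound is attained by an estimator $\hat\theta$ that agrees with SWDI outside $U$.*
3. ***Known Noise Level.*** *If the estimators are given $v$, both costs are at most $n^{1-c}$.*

The stronger oracle is better by much more than this cost.

**Corollary 4.5.** *Fix $M$ and $\alpha_0>0$. There is $c'>0$ such that the estimator of item 2 satisfies*

$$\mathbb E\|\hat\theta-\theta\|_2^2\le\inf_\rho\mathbb E\|\hat\theta^\rho-\theta\|_2^2-c'n$$

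*for all $v\in[v_-,1]$ and all $\theta\in\Theta_n$ with $|T|\ge\alpha_0n$.*

**Selecting $\rho$.** The proof in Appx. C uses the James–Stein-type choice

$$\frac{\hat\rho}{1+\hat\rho}=\min\Big(1,\frac{\hat v\,|U|}{\|\omega_U\|_2^2}\Big).\tag{5}$$

The median rule cannot replace $\hat v$ here. Suppose that $\lfloor\alpha n\rfloor$ coefficients equal $b$ and the rest vanish. For $t>0$ we have $\mathbb P(|b+\sqrt vZ|\le t)<\mathbb P(|\sqrt vZ|\le t)$, so the median estimate of $v$ has a limit strictly above $v$. Eq. 5 then has a limit strictly above the optimal value $v/(v+\alpha b^2)$, and the excess loss has order $n$.

## 5 Conclusion

With an unknown noise level and a positive fraction of nulls, the oracle behind SWDI can be approached to within $e^{O(M)}nr_n^2$ in the worst case, and no closer. The gap and the ceiling make the cost per coefficient smaller than every power of $1/\log n$. They do not make it polynomially small.

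**Limitations and Future Work.** We assume an orthogonal transform, Gaussian noise, and known $b$ and $M$. For growing $M$ a factor $e^{O(M)}$ remains between our bounds, and ceilings of order $\sqrt{\log n}$ are not covered. The results are asymptotic, and we have not tested Eq. 4 at practical sample sizes.

## References

E. Ali. Sharp minimax rates and adaptive estimation of latent proportions in bivariate Poisson mixtures. arXiv:2611.26047, 2026.

Anonymous. Splitted Wavelet Differential Inclusion. Manuscript under double-blind review.

L. D. Brown and E. Greenshtein. Nonparametric empirical Bayes and compound decision approaches to estimation of a high-dimensional vector of normal means. *Ann. Statist.*, 37, 2009.

T. T. Cai and J. Jin. Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Ann. Statist.*, 38, 2010.

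T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 39, 2011.

J. Chen and Y. Wu. Sharp regret–Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070, 2026.

V. Chernozhukov, C. Hansen, and Y. Liao. A lava attack on the recovery of sums of dense and sparse signals. *Ann. Statist.*, 45, 2017.

L. Comminges, O. Collier, M. Ndaoud, and A. B. Tsybakov. Adaptive robust estimation in sparse vector model. *Ann. Statist.*, 49, 2021.

D. L. Donoho and I. M. Johnstone. Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 81, 1994.

W. Jiang and C.-H. Zhang. General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.*, 37, 2009.

A. Juditsky and A. Nemirovski. Nonparametric estimation by convex programming. *Ann. Statist.*, 37, 2009.

S. Kotekal. Variance estimation in compound decision theory under boundedness. *NeurIPS*, 2024.

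S. Kotekal and C. Gao. Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350, 2024.

Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

Y. Polyanskiy and Y. Wu. Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943, 2021.

M. Schwarz and S. Van Bellegem. Consistent density deconvolution under partially known error distribution. *Statist. Probab. Lett.*, 80, 2010.

M. Sion. On general minimax theorems. *Pacific J. Math.*, 8, 1958.

Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 47, 2019.

# Appendix

## A Supporting Lemmas

We write $\kappa=\ell^{-3}$ and $F_\delta(z)=\mathbb EF(z+\sqrt\delta Z)$, and $\phi_v$ is the $\mathcal N(0,v)$ density. Since $M\ge M_0>b$, we have $\mu\asymp M$ and $\gamma\asymp1/M$, and constants can be absorbed into $CM$ or $CM^2$.

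**Lemma A.1** (The degree). *We have $k_n\sim\ell/\log(\ell/M^2)$ and $M^2\ll k_n\ll\ell$, and Eq. 2 holds. For every $C_1$ there is $A$ such that*

$$\pm\big(\Lambda(k_n\pm AM^2)-\ell\big)\ge C_1(M^2+\log\ell).$$

*Proof.* Put $R=\ell/M^2\to\infty$ and $x=k_n/M^2$. The defining equation reads $x\log x+O(x)=R$, so $x\sim R/\log R$. Hence

$$k_n\gamma\asymp\frac{\ell}{M\log R}=\frac{\sqrt{\ell R}}{\log R},$$

which gives Eq. 2.

For $k\asymp k_n$ we have $\Lambda'(k)\ge\log(k/\mu^2)\ge\frac12\log R$. The function $t\log(\ell/t)$ increases on $(0,\ell/e)$, so $M^2\log R\ge c(M^2+\log\ell)$. The last claim follows. □

**Lemma A.2** (Green function). *Let $g=\frac12\log|q+\sqrt{q^2-1}|$, with the root chosen so that $g\ge0$. Then $g$ is even, continuous, harmonic off $K$ and zero on $K$, and $g(0)=\gamma$. Moreover,*

$$|g(z)-g(z')|\le C|z-z'|^{1/2}\quad(|z|,|z'|\le2M),$$

$$g(z)=\log(|z|/\mu)+O(M^2/|z|^2)\quad(|z|\ge2M).$$

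*Also $|\mathsf T_m(q)|\le e^{2mg}$ everywhere, and $\mathsf T_m(q)=\cosh(2mg)$ on $[-b,b]$.*

*Proof.* We have $K=q^{-1}([-1,1])$ and $q(0)=\cosh2\gamma$. If $q=\cosh w$ with $\operatorname{Re}w\ge0$, then $2g=\operatorname{Re}w$ and $\mathsf T_m(q)=\cosh mw$. This gives everything except the two displays.

The function $\cosh2g=(|q-1|+|q+1|)/2$ is $C$-Lipschitz on $|z|\le2M$, and arcosh is $\frac12$-Hölder. For $|z|\ge2M$ we have $|q|\ge6$, and

$$e^{2g}=2|q|\big(1+O(|q|^{-2})\big)=\frac{|z|^2}{\mu^2}\big(1+O(M^2/|z|^2)\big).\qquad\square$$

In particular, for $k\le\ell$, the function $kg$ varies by $o(1)$ on discs of radius $\kappa$ centred in $[-M,M]$.

**Lemma A.3** (Outer function). *For $|z|\le\sqrt k$ we have $|\Phi_k(z)|\le M|z|^2/\sqrt k$. Also $\Phi(\zeta)=-\frac4{3\pi}\zeta^2+O(|\zeta|^4)$, and*

$$\operatorname{Re}\Phi_k(\sqrt ke^{\mathrm i\vartheta})=M\sqrt k\,\big(\tfrac2\pi-|\cos\vartheta|\big).$$

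*Proof.* Use $\sum_{j\ge1}(4j^2-1)^{-1}=\frac12$ and the Fourier series of $|\cos\vartheta|$. □

**Lemma A.4** (Small Gaussian perturbations). *Let $F$ be entire with $|F(z)|\le ne^{|z|^2}$. Let $x\in[-M,M]$ and $0\le\delta\le e^{-\sqrt\ell}$. Then*

$$\mathbb E\big[|F(x+\sqrt\delta Z)|;\ \sqrt\delta|Z|>\kappa/2\big]\le1/n.\tag{6}$$

*If $|F|\le L$ on the disc $|z-x|\le\kappa$, then*

$$|F_\delta(x)-F(x)-\tfrac\delta2F''(x)|\le90L\delta^2\kappa^{-4}+1/n.\tag{7}$$

*Proof.* On the event in Eq. 6 we have $|Z|>\ell$, and the integrand is at most $n^2e^{Z^2/4}$. This proves Eq. 6.

Subtract from $F(x+\zeta)$ its cubic Taylor polynomial. By Cauchy's estimates, the remainder is at most $2L|\zeta/\kappa|^4$ for $|\zeta|\le\kappa/2$. Otherwise it is at most $|F(x+\zeta)|+30L|\zeta/\kappa|^4$. Take $\zeta=\sqrt\delta Z$ and integrate. □

## B Proof of Section 4.1

### B.1 The Lower Bound

**Lemma B.1.** *Let $F$ be entire, with $F(0)=0$, $|F|\le1$ on $K$, and*

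$$|F(z)|\le\ell\sqrt n\,\exp\Big(\frac{1+1/\ell}2\min_\pm|z\pm M|^2\Big).$$

*Then, uniformly over such $F$ and over $0\le\delta\le e^{-\sqrt\ell}$,*

$$\max_K|F_\delta-F|=o(1),\qquad |F_\delta(0)|\le\delta e^{CM}/r_n+1/n .$$

*Proof.* Let $k=k_n+AM^2$. Let $w(z)=\sqrt{(z^2-b^2)(z^2-M^2)}$ be the branch analytic off $K$ with $w=z^2+O(M^2)$ for $|z|\ge2M$. On $|z|\le\sqrt k$ define

$$h(z)=\operatorname{Re}\big[w(z)\,\Phi_k(z)/z^2\big].$$

On $K$, the boundary values of $w$ are imaginary and $\Phi_k$ is real. So $h$ is continuous, vanishes on $K$, and is harmonic in the rest of the open disc. Lemma A.3 gives $|h|\le|w|M/\sqrt k\le|w|$.

On the circle $|z|=\sqrt k$, with $x=\operatorname{Re}z$, we have

$$\begin{aligned}
\log|F|&\le\log\ell+\tfrac\ell2+\tfrac k2-M|x|+CM^2,\\
kg&=\tfrac k2\log(k/\mu^2)+O(M^2),\\
h&=\tfrac2\pi M\sqrt k-M|x|+O(M^2).
\end{aligned}$$

On this circle, therefore,

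$$\log|F|-kg-h\le\tfrac12(\ell-\Lambda(k))+\log\ell+CM^2 .$$

By Lemma A.1 the right side is nonpositive for a suitable $A$. The left side is also nonpositive on $K$, and it is subharmonic off $K$. The maximum principle gives

$$|F|\le e^{kg+h}\qquad(|z|\le\sqrt k).\tag{8}$$

Within distance $\kappa$ of $K$ we have $kg=o(1)$ and $|h|\le C\sqrt{M^3\kappa}=o(1)$, so $|F|\le2$ there. Thus $|F''|\le4\kappa^{-2}$ on $K$. The growth assumption implies $|F(z)|\le ne^{|z|^2}$, so Eq. 7 proves the first claim.

On $|z|<b$ we have $|h|\le2bM$. Write $g=\operatorname{Re}\Gamma$ there, with $\Gamma$ analytic and $\Gamma(0)=\gamma$. Since $g$ is even, $\Gamma'(0)=0$. By Eq. 8, $Fe^{-k\Gamma}$ is bounded by $e^{2bM}$ on this disc. Since $F(0)=0$, its second derivative at zero is $F''(0)e^{-k\gamma}$. Cauchy's estimate and $k\gamma=k_n\gamma+O(M)$ give

$$|F''(0)|\le e^{CM}/r_n .$$

Eq. 8 also gives $|F|\le e^{CM}/r_n$ on $|z|\le\kappa$. As $\delta\kappa^{-4}\to0$, Eq. 7 proves the second claim. □

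*Proof of Proposition 4.1.* For admissible $G_0,G_1$, let $f_j=G_j*\phi_{v_j}$. Then

$$\Delta:=\int\frac{(f_0-f_1)^2}{f_0+f_1}=\max_{|\psi|\le1}J,\qquad J=\int\big[2\psi(f_0-f_1)-\psi^2(f_0+f_1)\big].$$

The squared Hellinger distance is at most $\Delta$, so the product laws are within $\sqrt{n\Delta}$ in total variation. It suffices to find a pair with $\Delta\le1/(n\ell)$. Suppose that there is none.

The set $\{|\psi|\le1\}$ is convex and weakly compact in $L^2(dy/(1+y^2))$. In $\psi$, the functional $J$ is concave and norm-continuous, hence weakly upper semicontinuous. In $(G_0,G_1)$, which ranges over a convex set, it is affine and continuous in total variation. Under these conditions Sion's (1958) theorem allows the maximum and the infimum to be exchanged. So a single $\psi\ne0$ has $J\ge1/(n\ell)$ for all pairs.

Define

$$\tilde F(z)=\int\psi(y)\phi_{v_1}(y-z)\,dy,\qquad F=\tilde F-\tilde F(0),\qquad V=\max_{x\in\{0,\pm M\}}\mathbb E\,\psi(x+\sqrt{v_1}Z)^2 .$$

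The function $F$ is entire. For all admissible pairs,

$$2\int F_\delta\,dG_0-2\int F\,dG_1\ge\frac1{n\ell}+\int\psi^2f_1 .\tag{9}$$

For real $x$ we have $\int|\phi_{v_1}(y-z)|^2/\phi_{v_1}(y-x)\,dy=e^{|z-x|^2/v_1}$. Cauchy–Schwarz therefore gives

$$|F(z)|\le2\sqrt V\exp\Big(\frac1{2v_1}\min_\pm|z\pm M|^2\Big).$$

Set $\nu=\max\{\max_K|F|,\ 2\sqrt V/(\ell\sqrt n)\}>0$. By Eq. 2 we have $\delta\le e^{-\sqrt\ell}$, so Lemma B.1 applies to $F/\nu$. If the constant in the definition of $\delta$ is large enough, then

$$|F_\delta(0)|\le\alpha\nu/4,\qquad\max_K|F_\delta-F|=o(\nu).$$

Let $G^x$ put mass $\alpha/2$ at $x$ and the remaining mass at zero. Apply Eq. 9 to the pair $(G^0,G^x)$, where $x$ attains $V$. This gives

$$2\nu\ge\frac1{n\ell}+\frac{\alpha V}2\ge\sqrt{\frac{2\alpha V}{n\ell}} .$$

Hence $\sqrt V/(\ell\sqrt n)=o(\nu)$, and so $\nu=|F(x)|$ for some $x\in K$.

If $F(x)=\nu$, use the pair $(G^0,G^x)$. If $F(x)=-\nu$, use $(G^x,G^0)$. In both cases the left side of Eq. 9 is at most $\alpha\nu/2-\alpha\nu+o(\nu)<0$, a contradiction. □

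*Proof of the lower bound in Theorem 4.2.* By Proposition 4.1, for every statistic $\tilde v$ there is $j\in\{0,1\}$ with

$$\mathbb P_j(|\tilde v-v_j|\ge\delta/2)\ge\tfrac12-o(1).\tag{10}$$

Hoeffding's inequality gives $\mathbb P_j(\theta\notin\Theta_n)\le e^{-cn}$. Hence $\sup\mathbb E(\tilde v-v)^2\ge\delta^2/9$. □

### B.2 The Upper Bound

**Lemma B.2.** *Let $k\in[k_n/3,k_n]$ be divisible by four, and let $F=F^{[k]}$ and $D_k=e^{k\gamma}/M^2$. Then $F$ is entire and nonnegative on $\mathbb R$, and the following hold.*

1. *For $0\le\delta\le1/n$, we have $F_\delta\le1+o(1)$ on $\{0\}\cup K$.*
2. *For $0\le\delta\le1$, we have $F_\delta(0)\ge cD_k\min(\delta,\kappa^3)$.*
3. *For $|x|\le M$ and $0\le u\le v\le1$, the variable $\psi_{k,u}(x+\sqrt vZ)$ has mean $F_{v-u}(x)$. Its second moment is at most $k^3\exp\big(\Lambda(k)+CM^2+136k(v-u)\big)$.*

*Proof.* **Growth.** The series of $e^{\Phi_k/2}$ converges absolutely on $|z|=\sqrt k$, because that of $\Phi_k$ does. Hence $H$ is entire. Its coefficients are real, so $F\ge0$ on $\mathbb R$.

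Let $Y\sim\mathcal N(0,2/k)$ and write $z=\sqrt ke^{t+\mathrm i\vartheta}$. The identity $e^{-j^2/k+jt}=e^{kt^2/4}\,\mathbb Ee^{\mathrm i(j-kt/2)Y}$ gives

$$H(z)=e^{kt^2/4}\,\mathbb E\exp\Big(-\tfrac{\mathrm i}2ktY+\tfrac12\Phi_k\big(\sqrt ke^{\mathrm i(\vartheta+Y)}\big)\Big).$$

By Lemma A.3 and the bound $\mathbb Ee^{M\sqrt k|Y|/2}\le2e^{M^2/4}$,

$$\log|H(z)|^2\le\tfrac k2t^2+M\sqrt k\big(\tfrac2\pi-|\cos\vartheta|\big)+CM^2 .$$

Combining this with Lemma A.2, we obtain for $t\ge-1$

$$\log|F(z)|\le\tfrac12\Lambda(k)+\tfrac k2(1+t)^2-M\sqrt k|\cos\vartheta|+\log k+2t+CM^2 .\tag{11}$$

In particular $F$ has exponential type. Let $d=(|z|-\sqrt k)_+$. We claim that for all $z$,

$$|F(z)|^2\le k^2\exp\big(\Lambda(k)+CM^2+|z|^2-2M|\operatorname{Re}z|-\tfrac34d^2\big).\tag{12}$$

There are three cases.

- For $t\ge0$, we have $k(1+t)^2\le k(2e^t-1)=|z|^2-d^2$. Also $\sqrt k|\cos\vartheta|\ge|\operatorname{Re}z|-d$ and $t\le d$. Finally, $2(M+2)d\le d^2/4+CM^2$.
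- For $-1\le t\le0$, we have $k(1+t)^2\le|z|^2$ and $\sqrt k|\cos\vartheta|\ge|\operatorname{Re}z|$.
- For $t<-1$, apply the maximum principle to Eq. 11 at $t=-1$, and use $|z|^2-2M|\operatorname{Re}z|\ge-M^2$.

Since $\Lambda(k)\le\ell$, Eq. 12 implies $|F(z)|\le ne^{|z|^2}$.

**Items 1 and 2.** For $|z|\le\sqrt k$ we have $H(z)=\mathbb E\exp\big(\Phi_k(ze^{\mathrm iY})/2\big)$.

Let $y$ be real and within $\kappa$ of $K$. Since $|y|/\sqrt k\to0$, the expansion in Lemma A.3 gives $\operatorname{Re}\Phi_k(ye^{\mathrm iY})\le0$ when $|Y|\le1/4$. The opposite event has probability at most $2e^{-k/64}$, and always $|\Phi_k|\le M\sqrt k=o(k)$. So $|H(y)|\le1+o(1)$, and Lemma A.2 gives $F(y)\le1+o(1)$.

For real $|y|\le\kappa$ we have $H(y)=1+o(1)$ and $kg(y)=k\gamma+o(1)$. Hence

$$D_ky^2/5\le F(y)\le2D_ky^2 .$$

Item 1 now follows from Eq. 6 and $D_k=n^{o(1)}$. Item 2 follows from $F\ge0$ and $\mathbb E[\delta Z^2;\ \delta Z^2\le\kappa^2]\ge c\min(\delta,\kappa^3)$.

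**Item 3.** Put $\delta=v-u$. For an independent copy $Z'$ of $Z$, the mean value property gives $\mathbb EF(z+\sqrt\delta(Z+\mathrm iZ'))=F(z)$. Therefore $\psi_{k,u}(y)=\mathbb EF_\delta(y+\mathrm i\sqrt vZ)$.

The Hermite polynomials satisfy $\mathrm{He}_j(y)=\mathbb E(y+\mathrm iZ)^j$. Expanding $F_\delta$ at $x$, which is justified by exponential type, gives

$$\psi_{k,u}(x+\sqrt vZ)=\sum_j\frac{F_\delta^{(j)}(x)}{j!}\,v^{j/2}\,\mathrm{He}_j(Z).$$

The mean is thus $F_\delta(x)$. Let $W$ be an independent standard complex Gaussian, so that $\mathbb E|W|^{2j}=j!$. By orthogonality, $v\le1$ and Jensen's inequality, the second moment is

$$\sum_j\frac{v^jF_\delta^{(j)}(x)^2}{j!}\le\mathbb E|F_\delta(x+W)|^2\le\mathbb E|F(x+W+\sqrt\delta Z)|^2 .$$

The last argument has planar density at most $e^{-(1-p)|z-x|^2}$, where $p=2\delta/(1+2\delta)\le\min(2\delta,\frac23)$. Moreover, $|z|^2-2M|\operatorname{Re}z|\le|z-x|^2$, and

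$$p|z-x|^2\le p(d+2\sqrt k)^2\le\tfrac{17}{24}d^2+136k\delta .$$

Insert Eq. 12. The integral of $e^{-d^2/24}$ over $\mathbb C$ is at most $Ck$, which proves item 3. □

*Proof of the upper bound in Theorem 4.2.* Consider the pairs $(k',u)$ with $u\le v$ and the pairs $(k'',u)$ with $v-1/\ell\le u\le v$, where $u$ is a grid point.

For all of these, the second moment in Lemma B.2 is at most $n/\ell^4$. For $k'$, this holds because $\Lambda(k')\sim\ell/2$ and $k'=o(\ell)$. For $k''$, it follows from Lemma A.1 with $A$ large.

Clipping at $n/\ell^2$ therefore changes each mean by at most $\ell^{-2}$. By Bernstein's inequality, a clipped sum over $S^c$ deviates from its mean by more than $n/4$ with probability at most $2e^{-c\ell^2}$. Use Eq. 1 and a union bound. With probability at least $1-n^{-c}$, all these pairs satisfy

$$\Big|\Psi_k(u)-\frac1n\sum_{i\notin S}F^{[k]}_{v-u}(\theta_i)\Big|\le\frac12 .$$

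Work on this event. By item 1 of Lemma B.2, the largest grid point $u\le v$ passes both tests in Eq. 4. Hence $\hat v\le v$.

Every term of the sum is nonnegative, and at least $(1-\alpha)n$ terms come from nulls. Item 2 gives

$$\Psi_k(u)\ge cD_k\min(v-u,\kappa^3)-\tfrac12 ,$$

and $D_k\kappa^3\to\infty$ by Eq. 2. So the test with $k'$ rejects every $u<v-1/\ell$. The test with $k''$ rejects every remaining $u\le v-C/D_{k''}$. Thus

$$0\le v-\hat v\le C/D_{k''}\le e^{CM}r_n .$$

Off the event we have $|\hat v-v|\le1$, and $n^{-c}=o(r_n^2)$. □

## C Proof of Section 4.2

We write $\bar r=e^{CM}r_n$ for the error bound of $\hat v$, and take $\delta$ from Proposition 4.1. By Eq. 2, terms of size $n^{1-c}$ are negligible compared with $n\delta^2$.

*Proof of Theorem 4.4, item 1.* Put $p=\rho/(1+\rho)\in[0,1]$, $Q=\|\omega_U\|_2^2$ and $X=\sum_{i\in U}\varepsilon_i\omega_i$. The loss of SWDI is

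$$L(p)=\|\varepsilon\|_2^2-2pX+p^2Q .$$

If $Q=0$, every $p$ is optimal. Otherwise the minimizer $p^*$ is the projection of $X/Q$ onto $[0,1]$, and $L(p)-L(p^*)\ge Q(p-p^*)^2$.

**Lower bound.** Given any $\hat p$, set $\tilde v=\hat pQ/n$ and take $j$ from Eq. 10. By the union bound in Eq. 1 and Chebyshev's inequality, the following hold with $\mathbb P_j$-probability $1-o(1)$:

$$\theta\in\Theta_n,\quad |U|=n,\quad Q\le CM^2n,\quad|X-nv_j|\le n^{2/3},\quad|\langle\theta,\varepsilon\rangle|\le n^{2/3}.$$

Then $X>0$ and $Q-X=\|\theta\|_2^2+\langle\theta,\varepsilon\rangle\ge-n^{2/3}$, so $|p^*Q-nv_j|\le2n^{2/3}$. With probability at least $\frac12-o(1)$, therefore,

$$L(\hat p)-L(p^*)\ge\frac{(n\delta/3)^2}Q\ge\frac{cn\delta^2}{M^2}.$$

The excess loss is never negative, so the lower bound follows.

**Upper bound.** The choice in Eq. 5 minimizes $L$ with $X$ replaced by $X'=\hat v|U|$. Hence

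$$L(\hat p)-L(p^*)\le2|X-X'|\,|\hat p-p^*|\le2|X-X'|\min\big(1,|X-X'|/Q\big).$$

By Eq. 1, Theorem 4.2 and Chebyshev's inequality, with probability at least $1-n^{-c}$,

$$U=S^c,\quad Q\ge cn,\quad\big|X-v|U|\big|\le n^{2/3},\quad|\hat v-v|\le\bar r .$$

On this event the excess is at most $C(n\bar r^2+n^{1/3})$. We always have $|X-X'|\le\lambda\|\varepsilon\|_1+n$. By Cauchy–Schwarz, the complementary event contributes at most $n^{1-c}$. □

*Proof of Theorem 4.4, items 2 and 3.* **Lower bound.** Let $\hat\theta$ have worst-case excess risk $\mathcal E$. Project it onto $[-M,M]^n$, which cannot increase its loss under $\mathbb P_j$.

Let $\xi_j$ be the scalar posterior mean under $\mathbb P_j$, applied coordinatewise. It is a competitor in the definition of $B$. The orthogonality property of conditional means gives

$$\mathbb E_j\|\hat\theta-\xi_j(\omega)\|_2^2=\mathbb E_j\|\hat\theta-\theta\|_2^2-\mathbb E_j\|\xi_j(\omega)-\theta\|_2^2\le\max(\mathcal E,0)+4M^2ne^{-cn}.\tag{13}$$

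Define $\tilde v=\langle\omega,\omega-\hat\theta\rangle/n$. Then

$$n(\tilde v-v_j)=\sum_i\big[\omega_i(\omega_i-\xi_j(\omega_i))-v_j\big]+\langle\omega,\xi_j(\omega)-\hat\theta\rangle .$$

The terms of the sum are independent, with variance at most $CM^4$. They are centred, because $\mathbb E_j[\omega_i\xi_j(\omega_i)]=\mathbb E_j[\omega_i\theta_i]$. So with probability $1-o(1)$, the sum is at most $n^{2/3}$ in absolute value and $\|\omega\|_2^2\le CM^2n$.

Take $j$ from Eq. 10. By Cauchy–Schwarz, $\|\hat\theta-\xi_j(\omega)\|_2^2\ge cn\delta^2/M^2$ with probability at least $\frac12-o(1)$. Eq. 13 now gives $\mathcal E\ge cn\delta^2/M^2$.

**Upper bound.** Let $f(y)=\frac1n\sum_{i\notin S}\phi_v(y-\theta_i)$ and $s=f'/f$. The optimal rule in $B$ is the posterior mean for the empirical distribution of $\theta_{S^c}$. By Tweedie's formula it is $\xi^*(y)=y+vs(y)\in[-M,M]$. Optimality of $\xi^*$ and convexity of Fisher information give

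$$\sum_{i\notin S}\mathbb E\big[s(\omega_i)(\xi^*(\omega_i)-\theta_i)\big]=0,\qquad\sum_{i\notin S}\mathbb E\,s(\omega_i)^2\le n/v .\tag{14}$$

We estimate $s$ by a kernel method, in the manner of Brown & Greenshtein (2009). With $h=n^{-1/10}$ and $\eta=n^{-1/20}$, put

$$\hat f(y)=\frac1n\sum_{i\in U}\phi_{h^2}(y-\omega_i),\qquad\hat s=\frac{\hat f'}{\max(\hat f,\eta)} .$$

Set $\hat\theta_i=[\omega_i+\hat v\hat s(\omega_i)]_M$ for $i\in U$, and $\hat\theta_i=\omega_i$ otherwise.

First consider $\hat f$ with $S^c$ in place of $U$. The biases of $\hat f$ and $\hat f'$ are uniformly $O(h^2)$. By Fourier inversion, their centred parts have expected supremum norm at most

$$Cn^{-1/2}\int(1+|t|)e^{-h^2t^2/2}\,dt\le Cn^{-3/10}.$$

By Markov's inequality and Eq. 1, with probability at least $1-n^{-c}$ we have $U=S^c$ and both uniform errors are at most $Cn^{-1/5}$.

On this event, $|\hat s-s|\le Cn^{-1/10}$ wherever $f\ge\eta$. Wherever $f(y)<\eta$ and $|y|<\lambda$, we have $|\hat s|\le|s|+1\le C\lambda$. The expected number of $i\notin S$ with $\omega_i$ in the latter region is at most $2n\lambda\eta$.

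Apply Markov's inequality to this count and Chebyshev's inequality to the first sum in Eq. 14. With probability at least $1-n^{-c}$ we have $U=S^c$, $|\hat v-v|\le\bar r$, and

$$\sum_{i\notin S}(\hat s-s)(\omega_i)^2\le n^{1-c},\qquad\Big|\sum_{i\notin S}s(\omega_i)(\xi^*(\omega_i)-\theta_i)\Big|\le n^{2/3}.$$

Work on this event. Before clipping, the error at $i\notin S$ is

$$\big(\xi^*(\omega_i)-\theta_i\big)+(\hat v-v)s(\omega_i)+\hat v\,(\hat s-s)(\omega_i).$$

The first two terms are $O(\lambda)$, and clipping cannot increase the error. Expanding the square gives

$$\|\hat\theta-\theta\|_2^2\le\|\varepsilon_S\|_2^2+\sum_{i\notin S}(\xi^*(\omega_i)-\theta_i)^2+\bar r^2\sum_{i\notin S}s(\omega_i)^2+n^{1-c}.$$

We always have $|\hat\theta_i-\theta_i|\le|\varepsilon_i|+\lambda+M$, so the complementary event contributes at most $n^{1-c}$ to the risk. By Eq. 14,

$$\mathbb E\|\hat\theta-\theta\|_2^2\le B(\theta,v)+n\bar r^2/v_-+n^{1-c}.$$

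This proves item 2. For item 3, take $\hat v=v$ and $\bar r=0$ in both upper bounds. □

*Proof of Corollary 4.5.* Put $t=1/(1+\rho)$. By Eq. 1 and Cauchy–Schwarz, uniformly in $t\in[0,1]$,

$$\begin{aligned}\mathbb E\|\hat\theta^\rho-\theta\|_2^2&\ge v|S|+\sum_{i\notin S}\mathbb E(t\omega_i-\theta_i)^2-o(n)\\&=B(\theta,v)+n\int(ty-\xi^*(y))^2f(y)\,dy-o(n).\end{aligned}$$

The integral is smallest at

$$t^*=\frac{\sum_{i\notin S}\theta_i^2}{\sum_{i\notin S}(\theta_i^2+v)}\ge\frac{\alpha_0b^2}{M^2+1}.$$

We have $|\xi^*|\le M$ and $f\ge(1-\alpha)\phi_v$. So at $t=t^*$, the region $|y|\ge(M+1)/t^*$ contributes at least a positive constant to the integral. By Theorem 4.4, the risk of $\hat\theta$ is at most $B(\theta,v)+o(n)$, and the claim follows. □
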